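\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\rms}[1]{[\![{#1}]\!]}
\newcommand{\ip}[2]{\langle {#1},{#2}\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Stochastic Mirror Descent in Rate-limited Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
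Nokleby and Bajwa bounded the optimality gap of distributed stochastic approximation mirror descent (D-SAMD), in which the nodes of a network average mini-batched subgradients by a few rounds of consensus. We give a short, self-contained proof of their bound. The mean of the vector that a node obtains from consensus is the slope of an affine function lying below the objective. It therefore need not be compared with the exact network average or with the node's own subgradient, and its bias need not be estimated. The proof consists of this observation, the usual prox inequality, and one scalar recursion. It recovers the theorem with its constants, after three corrections to the printed statement that we show to be necessary. It also removes the theorem's last term, which does not decay with the number of iterations. The same two lemmas give Nokleby and Bajwa's bound for the accelerated method (AD-SAMD) exactly as stated.
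\end{abstract}

\section{Introduction}
Many learning tasks ask for a solution of
\begin{equation*}
\min_{\bx\in X}\psi(\bx),\qquad \psi(\bx)\triangleq E_\xi[\phi(\bx,\xi)],
\end{equation*}
given only independent samples of $\xi$. When the samples stream into the nodes of a network faster than the nodes can communicate, exact averaging of their subgradients is out of reach. Nokleby and Bajwa \cite{NB} introduced two methods for this regime, D-SAMD and AD-SAMD. In each, a node forms a mini-batch subgradient, mixes it with those of other nodes for a few rounds, and takes a mirror step. The iterates themselves are never mixed, so they drift apart, and the subgradients being averaged come from different points. The main theorem of \cite{NB} (Theorem~1, with its accelerated counterpart, Theorem~2) bounds the cost of this drift. Our purpose is to prove these bounds with less machinery.

\subsection{Relationship to Prior Work}
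The centralized versions of both methods were analyzed by Lan \cite{Lan}. Dekel et al.~\cite{Dekel} studied distributed mini-batching with exact averages, and Tsianos and Rabbat \cite{TR} allowed approximate averages for dual averaging on smooth objectives. The Euclidean forms of D-SAMD and AD-SAMD are surveyed in \cite{NRB}.

The only proof we know of the bounds considered here is the original one. It splits the matrix of consensus outputs into four parts and bounds them separately. It then solves a random recursion for the largest distance between iterates, and bounds the second moment of the solution through a double sum. These estimates are converted into bounds on the bias and the second moment of each node's subgradient error, which are inserted into an inequality taken from within a proof in \cite{Lan}. The accelerated case repeats the process with three coupled recursions.

The main idea we use instead comes from the theory of inexact oracles. Devolder, Glineur, and Nesterov \cite{DGN} observed that a gradient taken at a shifted point still defines a lower model of the objective; Devolder \cite{Dev} treats stochastic oracles of this type. The closest antecedent of our argument is due to Jakoveti\'c, Xavier, and Moura \cite[Lemma~3]{JXM}, who sum such models over a network. Rogozin et al.~\cite{Rog} carry this over to stochastic gradients. Those two analyses, like the recent one of Kluger, Attia, and Koren \cite{KAK}, concern smooth Euclidean problems and algorithms that mix their iterates, and they follow the network average of the iterates. In D-SAMD the prox mapping is nonlinear, and that average need not obey a mirror descent recursion.

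The other ingredients are also known. The prox inequality rests on the three-point identity of \cite{CT}. The treatment of the noise and of the non-smooth term, and the accelerated telescoping sum, follow \cite{Lan}. The form of our step size appears in \cite{Dekel}. Controlling drift through a Lipschitz prox mapping is the idea of \cite{NB}, and the fact that convex combinations preserve a disagreement bound is used in \cite[Lemma~4.4]{Rog}. We prove everything we use from these works.

\subsection{Our Contributions}
We apply the lower model at each node separately, weighted by that node's own row of the consensus matrix. This eliminates the four-part decomposition and, for D-SAMD, the bias estimate. We measure drift by the largest root-mean-square distance between two nodes, with the maximum outside the expectation. This number obeys a deterministic recursion, so no moment calculation is needed, and one recursion serves both algorithms.

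The shorter proof gives a stronger result. Drift is at most proportional to the step size, so its cost merges with that of the noise. The D-SAMD bound thus holds without its third term, which is bounded away from zero whenever the objective has a non-smooth part. As printed, \cite[Theorem~1]{NB} needs two scale factors and one summation range corrected; Section~\ref{sect:discussion} lists these and gives a counterexample for each.

\subsection{Notation and Organization}
We keep the symbols of \cite{NB} where possible. The space $\mathbb{R}^n$ carries an inner product $\ip{\cdot}{\cdot}$, a norm $\norm{\cdot}$, and the dual norm $\norm{\cdot}_*$. For a random vector $\bu$, put
\begin{equation*}
\rms{\bu}\triangleq (E\norm{\bu}^2)^{1/2},\qquad \rms{\bu}_*\triangleq (E\norm{\bu}_*^2)^{1/2}.
\end{equation*}
Both satisfy the triangle inequality. Also, $E\norm{\bu}\le\rms{\bu}$ and $E\ip{\bv}{\bu}\le\rms{\bv}_*\rms{\bu}$.

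Section~\ref{sect:setting} sets out the model. Sections~\ref{sect:dsamd} and~\ref{sect:adsamd} treat D-SAMD and AD-SAMD, and Section~\ref{sect:conclusion} concludes. The appendix contains the proofs.

\section{Problem Formulation}\label{sect:setting}
The assumptions are those of \cite{NB}. The set $X\subset\mathbb{R}^n$ is convex and compact, with more than one point, and $\psi=f+h$ on $X$. The function $f$ is convex, with $\norm{\nabla f(\bx)-\nabla f(\by)}_*\le L\norm{\bx-\by}$ for some $L>0$. The function $h$ is convex and $\cM$-Lipschitz. We fix a minimizer $\bx^*$ and write $\psi^*=\psi(\bx^*)$.

\subsection{Distributed Stochastic Composite Optimization}
Each of $m$ nodes receives samples $\xi_i(1),\dots,\xi_i(T)$, which are i.i.d.\ across nodes and time. An oracle returns $G(\bx,\xi)$, where
\begin{equation*}
E[G(\bx,\xi)]=\bg(\bx)=\nabla f(\bx)+\bp(\bx),\qquad E\norm{G(\bx,\xi)-\bg(\bx)}_*^2\le\sigma^2,
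\end{equation*}
and $\bp(\bx)$ is a subgradient of $h$ with $\norm{\bp(\bx)}_*\le\cM$. Let $C_*\ge1$ be the norm-equivalence constant: for some Euclidean norm $|\cdot|$,
\begin{equation*}
\norm{\bv}_*^2\le|\bv|^2\le C_*\norm{\bv}_*^2\qquad\text{for all }\bv .
\end{equation*}
The nodes communicate through a symmetric, doubly stochastic matrix $\bW$. With $\bJ=\mathbf{1}\mathbf{1}^T/m$, let $\lambda_2<1$ be the spectral norm of $\bW-\bJ$.

\subsection{Mini-batching and Consensus}
The stream is divided into $S=T/b$ mini-batches of size $b$. In round $s$, node $i$ queries the oracle at a point $\by_i(s)$ determined by the earlier rounds. After $r\ge1$ consensus steps it holds
\begin{equation*}
\bh_i(s)=\sum_j A_{ij}\theta_j(s),\qquad\text{where}\quad A_{ij}\triangleq[\bW^r]_{ij},\quad \theta_j(s)\triangleq\frac1b\sum_{t=(s-1)b+1}^{sb}G(\by_j(s),\xi_j(t)).
\end{equation*}
If the links allow $\rho$ consensus steps per sample, then $r\le b\rho$.

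The $i$th row of $\bW^r$ is the sum of the orthogonal vectors $\mathbf{1}/m$ and $(\bW-\bJ)^r\mathbf{e}_i$, where $\mathbf{e}_i$ is the $i$th coordinate vector. Two rows differ by $(\bW-\bJ)^r(\mathbf{e}_i-\mathbf{e}_j)$, whose $\ell_2$ norm is at most $\sqrt2\lambda_2^r$. Hence
\begin{equation}\label{eqn:rows}
\sum_jA_{ij}^2\le\frac1m+\lambda_2^{2r},\qquad \sum_k|A_{ik}-A_{jk}|\le\sqrt{2m}\,\lambda_2^r .
\end{equation}

Conditioned on the earlier rounds, $\bh_i(s)$ has mean
\begin{equation*}
\bq_i(s)\triangleq\sum_jA_{ij}\,\bg(\by_j(s)).
\end{equation*}
The $mb$ oracle errors of round $s$ are conditionally independent and centered, so their variances add in the norm $|\cdot|$. With \eqref{eqn:rows}, this gives
\begin{equation}\label{eqn:noise}
\rms{\theta_j(s)-\bg(\by_j(s))}_*^2\le\frac{C_*\sigma^2}{b},\qquad
\rms{\bh_i(s)-\bq_i(s)}_*^2\le\nu^2\triangleq\frac{C_*\sigma^2}{b}\Big(\frac1m+\lambda_2^{2r}\Big).
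\end{equation}

\subsection{Problem Statement}
We seek to bound the expected optimality gap at every node, for arbitrary $m$, $b$, $r$, and $S$. Besides $\nu$, the bounds involve
\begin{equation*}
K\triangleq\cM+\sigma/\sqrt b\qquad\text{and}\qquad \kappa\triangleq m^2\sqrt{C_*}\,\lambda_2^r .
\end{equation*}

\section{Distributed Stochastic Approximation Mirror Descent}\label{sect:dsamd}

\subsection{Mirror Descent Preliminaries}
Let $\omega:X\to\mathbb{R}$ be continuously differentiable and $\alpha$-strongly convex with respect to $\norm{\cdot}$. Its Bregman divergence and prox mapping are
\begin{align*}
V(\bx,\bz)&=\omega(\bz)-\omega(\bx)-\ip{\nabla\omega(\bx)}{\bz-\bx}\ \ge\ \tfrac\alpha2\norm{\bz-\bx}^2,\\
P_\bx(\bv)&=\argmin_{\bz\in X}\ \ip{\bv}{\bz-\bx}+V(\bx,\bz).
\end{align*}
We make the Lipschitz assumption of \cite{NB}, in the form used in the proofs there:
\begin{equation}\label{eqn:lip}
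\norm{P_\bx(\bv)-P_{\bx'}(\bv')}\le\norm{\bx-\bx'}+\norm{\bv-\bv'}_* .
\end{equation}
Let $\bx(1)$ minimize $\omega$ on $X$, and put
\begin{equation*}
D_\omega\triangleq\sqrt{\max_X\omega-\min_X\omega},\qquad R\triangleq D_\omega\sqrt{2/\alpha}.
\end{equation*}
For every $\bz\in X$ we have $\ip{\nabla\omega(\bx(1))}{\bz-\bx(1)}\ge0$, and so
\begin{equation}\label{eqn:radius}
V(\bx(1),\bz)\le D_\omega^2=\alpha R^2/2,\qquad\norm{\bz-\bx(1)}\le R .
\end{equation}

\subsection{Description of D-SAMD}
With deterministic step sizes $\gamma_s>0$, each node computes
\begin{equation}\label{eqn:update}
\bx_i(1)=\bx(1),\qquad\bx_i(s+1)=P_{\bx_i(s)}(\gamma_s\bh_i(s)).
\end{equation}
D-SAMD queries at $\by_i(s)=\bx_i(s)$, uses a constant step size $\gamma_s=\gamma\le\alpha/(2L)$, and returns
\begin{equation*}
\bx_i^{\mathrm{av}}(S+1)=\frac1S\sum_{s=1}^S\bx_i(s+1).
\end{equation*}
As in \cite{NB}, the value of $\gamma$ is tuned to the problem parameters and the horizon.

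\subsection{Convergence Analysis}
The next two lemmas hold for \eqref{eqn:update} whenever $\by_i(s)$ is a convex combination of $\bx_i(1),\dots,\bx_i(s)$, with deterministic weights that do not depend on $i$. This covers both algorithms. The first lemma is the usual prox inequality.

\begin{lemma}\label{lem:prox}
Fix a node $i$, and let $V_s\triangleq E[V(\bx_i(s),\bx^*)]$ and $d_s\triangleq\rms{\bx_i(s+1)-\bx_i(s)}$. Then
\begin{equation*}
E\ip{\bq_i(s)}{\bx_i(s+1)-\bx^*}\le\frac{V_s-V_{s+1}}{\gamma_s}-\frac{\alpha d_s^2}{2\gamma_s}+\nu d_s .
\end{equation*}
\end{lemma}

The second bounds the drift.

\begin{lemma}\label{lem:drift}
Let $a\triangleq\max_{s\le S}\max_{i,j}\rms{\by_i(s)-\by_j(s)}$ and $\bar\gamma\triangleq\max_{s\le S}\gamma_s$. Then
\begin{equation*}
La\le K\big((1+\bar\gamma L\kappa/2)^S-1\big).
\end{equation*}
\end{lemma}

Combining these with convexity yields the main theorem.

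\begin{theorem}\label{thm:main}
Let $B\triangleq K((1+\alpha\kappa)^S-1)$ and $N\triangleq2\cM+\nu+B/2$. With $\gamma=\alpha/(2L+N\sqrt S/R)$, every node of D-SAMD satisfies
\begin{equation}\label{eqn:main}
E[\psi(\bx_i^{\mathrm{av}}(S+1))]-\psi^*\le\frac{LR^2}{S}+\frac{RN}{\sqrt S}.
\end{equation}
In particular,
\begin{equation}\label{eqn:NB}
E[\psi(\bx_i^{\mathrm{av}}(S+1))]-\psi^*\le\frac{2LD_\omega^2}{\alpha S}+D_\omega\sqrt{\frac{2(4\cM^2+2\Delta_S^2)}{\alpha S}}+\sqrt{\frac\alpha2}\,\frac{\Xi_SD_\omega}{L},
\end{equation}
where
\begin{equation*}
\Delta_S^2\triangleq2(1+\kappa^2)B^2+\frac{4C_*\sigma^2}{b}\Big(\frac1m+m^2\lambda_2^{2r}\Big)+4\cM^2,\qquad \Xi_S\triangleq(1+\kappa)B+2\cM .
\end{equation*}
Moreover, \eqref{eqn:NB} holds with its last term deleted.
\end{theorem}

A logarithmic number of consensus steps makes the drift harmless.

\begin{corollary}\label{cor:rate}
If $\max\{1,\alpha\sqrt{C_*}\}\,S\,m^{5/2}\lambda_2^r\le1$, then with the step size of Theorem~\ref{thm:main},
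\begin{equation*}
E[\psi(\bx_i^{\mathrm{av}}(S+1))]-\psi^*\le\frac{LR^2b}{T}+3R\cM\sqrt{\frac bT}+\frac{3R\sqrt{C_*}\,\sigma}{\sqrt{mT}} .
\end{equation*}
\end{corollary}

\subsection{Discussion}\label{sect:discussion}
Inequality \eqref{eqn:NB} is \cite[Theorem~1]{NB} with three corrections. One example shows that each is needed. Take $X=[-1,1]$, $\psi(x)=f(x)=x$, $\cM=0$, $m=b=S=1$, and $\omega(x)=cx^2/2$ with $c\ge1$. Every $L>0$ is admissible, and $\alpha=c$, $D_\omega^2=c/2$, $x(1)=0$, $\Delta_S^2=4\sigma^2$, and $\Xi_S=0$.
\begin{enumerate}
\item The first term is printed as $2L\Omega_\omega^2/(\alpha S)$, with $\Omega_\omega^2=2D_\omega/\alpha$. We use the form reached at the end of the proof in \cite{NB}. For $\sigma=0$ and $L=1$, every admissible step size leaves a gap of at least $1/2$, whereas the printed bound tends to $0$ as $c\to\infty$.
\item The second term is printed without the factor $D_\omega$. Let $L=1/4$, and let $G$ equal $3$ or $-1$ with equal probability. Then $x(2)\ge0$ with probability $1/2$, so the expected gap is at least $1/2$. Without the factor, \eqref{eqn:NB} would tend to $1/4$ as $c\to\infty$.
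\item The pseudocode in \cite{NB} averages $\bx_i(1),\dots,\bx_i(S)$. We average the $S$ updated points, as in \cite{Lan}. For $\sigma=0$ and $L=1/4$, the former average has gap $1$, while the bound is $1/4$.
\end{enumerate}
In addition, the last summand of $\Delta_S^2$ is printed as $4\cM$, although it is treated as a multiple of $\cM^2$ in the proof of \cite[Corollary~1]{NB}. Theorem~\ref{thm:main} covers both readings when $\cM\le1$. For completeness, the remark at the end of the appendix shows that the summand can be dropped, so both readings hold for every $\cM$.

The deleted term of \eqref{eqn:NB} is at least $\sqrt{2\alpha}\,\cM D_\omega/L$, even under exact averaging. Corollary~\ref{cor:rate} shows that the algorithm has no such error floor. Treat $L$, $R$, $\alpha$, and $C_*$ as constants. The corollary then gives the rate $O(\sigma/\sqrt{mT})$ once $b=O(\sigma\sqrt{T/m})$ and $\cM=O(\sigma/\sqrt{mb})$. For fixed $\sigma$, the last condition relaxes the requirement $\cM=O(1/\sqrt{mT})$ in \cite[Corollary~1]{NB}.

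\section{Accelerated Distributed Stochastic Approximation Mirror Descent}\label{sect:adsamd}

\subsection{Description of AD-SAMD}
AD-SAMD also runs \eqref{eqn:update}. Given $\beta_s\ge1$ and starting from $\bx_i^{\mathrm{ag}}(1)=\bx(1)$, it sets
\begin{align*}
\by_i(s)&=\beta_s^{-1}\bx_i(s)+(1-\beta_s^{-1})\bx_i^{\mathrm{ag}}(s),\\
\bx_i^{\mathrm{ag}}(s+1)&=\beta_s^{-1}\bx_i(s+1)+(1-\beta_s^{-1})\bx_i^{\mathrm{ag}}(s),
\end{align*}
and it returns $\bx_i^{\mathrm{ag}}(S+1)$. The query point $\by_i(s)$ is called $\bx_i^{\mathrm{md}}(s)$ in \cite{NB}.

\subsection{Convergence Analysis}
By induction, $\bx_i^{\mathrm{ag}}(s)$ and $\by_i(s)$ are convex combinations of $\bx_i(1),\dots,\bx_i(s)$ with the same weights at every node. Lemmas~\ref{lem:prox} and~\ref{lem:drift} therefore apply unchanged.

\begin{theorem}\label{thm:acc}
Let $\beta_s=(s+1)/2$ and $\gamma_s=\beta_s\gamma$, where $\gamma=\alpha/(2L+\nu S^{3/2}/(2R))$. Put $\hat B\triangleq K((1+2\gamma_SL\kappa)^S-1)$. Every node of AD-SAMD satisfies
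\begin{equation}\label{eqn:acc}
E[\psi(\bx_i^{\mathrm{ag}}(S+1))]-\psi^*\le\frac{4LR^2}{S^2}+\frac{2R\nu}{\sqrt S}+4R(\hat B+2\cM).
\end{equation}
In particular,
\begin{equation}\label{eqn:NB2}
E[\psi(\bx_i^{\mathrm{ag}}(S+1))]-\psi^*\le\frac{8LD_\omega^2}{\alpha S^2}+4D_\omega\sqrt{\frac{4\cM+\hat\Delta_S^2}{\alpha S}}+\sqrt{\frac{32}\alpha}\,D_\omega\hat\Xi_S,
\end{equation}
where
\begin{equation*}
\hat\Delta_S^2\triangleq2\hat B^2+\frac{4C_*\sigma^2}{b}\Big(\frac1m+m^2\lambda_2^{2r}\Big)+4\cM,\qquad\hat\Xi_S\triangleq(1+\kappa)\hat B+2\cM .
\end{equation*}
\end{theorem}

\subsection{Discussion}
Inequality \eqref{eqn:NB2} is \cite[Theorem~2]{NB}, with step sizes from the same family as in that paper. Here we keep the last term. Acceleration accumulates the errors of a lower model \cite{DGN}, so we instead bound the effect of drift using the diameter of $X$, as \cite{NB} does. This takes one line and requires no bound on the second moment of the total subgradient error.

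\section{Conclusion}\label{sect:conclusion}
The bounds for D-SAMD and AD-SAMD follow from convexity, one prox inequality, and one scalar recursion. All that is needed of the consensus weights is that their rows be probability vectors satisfying \eqref{eqn:rows}. Like \cite{NB}, we assume a Lipschitz prox mapping. This assumption enters only in Lemma~\ref{lem:drift}, so an extension to other divergences needs only a replacement for that lemma.

\appendix

\subsection{Proof of Lemma \ref{lem:prox}}
Write $\bx=\bx_i(s)$, $\bx^+=\bx_i(s+1)$, $\bh=\bh_i(s)$, and $\bq=\bq_i(s)$. The optimality condition for $\bx^+$ and the definition of $V$ give
\begin{equation*}
\gamma_s\ip{\bh}{\bx^+-\bx^*}\le\ip{\nabla\omega(\bx^+)-\nabla\omega(\bx)}{\bx^*-\bx^+}=V(\bx,\bx^*)-V(\bx^+,\bx^*)-V(\bx,\bx^+).
\end{equation*}
Take expectations, use $E[V(\bx,\bx^+)]\ge\alpha d_s^2/2$, and divide by $\gamma_s$. It remains to replace $\bh$ by $\bq$. Given the earlier rounds, $\bx$ is fixed and $\bq-\bh$ is centered, so \eqref{eqn:noise} yields
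\begin{equation*}
E\ip{\bq-\bh}{\bx^+-\bx^*}=E\ip{\bq-\bh}{\bx^+-\bx}\le\nu d_s .
\end{equation*}

\subsection{Proof of Lemma \ref{lem:drift}}
If $m=1$, then $a=0$. Suppose $m\ge2$, so that $\sqrt{2m}\le m^2/2$. Let $a_s=\max_{t\le s}\max_{i,j}\rms{\bx_i(t)-\bx_j(t)}$. All nodes form their query points with the same weights, so $\rms{\by_i(s)-\by_j(s)}\le a_s$ and $a\le a_S$. The rows of $\bW^r$ sum to one, whence
\begin{equation*}
\bh_i(s)-\bh_j(s)=\sum_k(A_{ik}-A_{jk})\big(\theta_k(s)-\nabla f(\by_i(s))\big).
\end{equation*}
By smoothness and \eqref{eqn:noise},
\begin{equation*}
\rms{\theta_k(s)-\nabla f(\by_i(s))}_*\le La_s+\cM+\sigma\sqrt{C_*/b}\le\sqrt{C_*}\,(La_s+K).
\end{equation*}
Now \eqref{eqn:rows} and \eqref{eqn:lip} give $a_{s+1}\le a_s+(\bar\gamma\kappa/2)(La_s+K)$, that is,
\begin{equation*}
La_{s+1}+K\le(1+\bar\gamma L\kappa/2)(La_s+K).
\end{equation*}
Since $a_1=0$, the lemma follows.

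\subsection{Proof of Theorem \ref{thm:main}}
Write $\alpha/\gamma=2L+\mu$, where $\mu=N\sqrt S/R$. (If $N=0$, then $\nu=\cM=a=0$, and the terms divided by $\mu$ below are to be read as zero.)

For $\by\in X$, the affine function $\psi(\by)+\ip{\bg(\by)}{\cdot-\by}$ is at most $\psi^*$ at $\bx^*$. At any $\bu\in X$, it falls short of $\psi(\bu)$ by at most $\frac L2\norm{\bu-\by}^2+2\cM\norm{\bu-\by}$. Thus
\begin{equation}\label{eqn:model}
\psi(\bu)-\psi^*\le\ip{\bg(\by)}{\bu-\bx^*}+\tfrac L2\norm{\bu-\by}^2+2\cM\norm{\bu-\by}.
\end{equation}
Take $\bu=\bx_i(s+1)$ and $\by=\bx_j(s)$, so that $\rms{\bu-\by}\le d_s+a$. Average over $j$ with weights $A_{ij}$, take expectations, and apply Lemma~\ref{lem:prox}:
\begin{align}
E[\psi(\bx_i(s+1))]-\psi^*
&\le\frac{V_s-V_{s+1}}\gamma-\Big(L+\frac\mu2\Big)d_s^2+\nu d_s+\frac L2(d_s+a)^2+2\cM(d_s+a)\notag\\
&\le\frac{V_s-V_{s+1}}\gamma+\frac{(\nu+2\cM)^2}{2\mu}+(La+2\cM)a.\label{eqn:step}
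\end{align}
The second line uses $\frac12(d_s+a)^2\le d_s^2+a^2$ and then maximizes over $d_s$.

The function $t\mapsto K((1+t\alpha\kappa)^S-1)$ is convex on $[0,1]$, with values $0$ and $B$ at the endpoints. Evaluating it at $t=\gamma L/(2\alpha)$, we obtain from Lemma~\ref{lem:drift} that
\begin{equation}\label{eqn:drift.cost}
a\le\frac{B}{2(2L+\mu)},\qquad\text{and hence}\qquad(La+2\cM)a\le\frac{B^2/4+2\cM B}{2\mu}.
\end{equation}
The last two terms of \eqref{eqn:step} therefore total at most $N^2/(2\mu)$. Averaging \eqref{eqn:step} over $s$, and using convexity of $\psi$ and \eqref{eqn:radius},
\begin{equation*}
E[\psi(\bx_i^{\mathrm{av}}(S+1))]-\psi^*\le\frac{(2L+\mu)R^2}{2S}+\frac{N^2}{2\mu}=\frac{LR^2}S+\frac{RN}{\sqrt S}.
\end{equation*}
This is \eqref{eqn:main}. Finally, $\Delta_S^2\ge2B^2+4\nu^2+4\cM^2$, so
\begin{equation*}
N^2\le3(4\cM^2+\nu^2+B^2/4)\le4\cM^2+2\Delta_S^2 .
\end{equation*}
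Substituting $R=D_\omega\sqrt{2/\alpha}$ gives \eqref{eqn:NB} without its last term, which is nonnegative.

\subsection{Proof of Corollary \ref{cor:rate}}
The hypothesis gives $S\alpha\kappa\le1/\sqrt m$ and $\lambda_2^{2r}\le1/m$. Hence $B\le K(e^{1/\sqrt m}-1)\le2K/\sqrt m$ and $\nu^2\le2C_*\sigma^2/(mb)$. It follows that $N\le3\cM+3\sqrt{C_*}\,\sigma/\sqrt{mb}$. Insert this and $S=T/b$ into \eqref{eqn:main}.

\subsection{Proof of Theorem \ref{thm:acc}}
Write $\alpha/\gamma=2L+\mu$, where $\mu=\nu S^{3/2}/(2R)$, and read $\nu^2/\mu$ as zero if $\nu=0$. Convexity and smoothness of $f$, with the Lipschitz property of $h$, give
\begin{equation}\label{eqn:model2}
\psi(\bu)-\psi(\bv)\le\ip{\nabla f(\by)}{\bu-\bv}+\tfrac L2\norm{\bu-\by}^2+\cM\norm{\bu-\bv}
\end{equation}
for all $\bu,\bv,\by\in X$. Take $\bu=\bx_i^{\mathrm{ag}}(s+1)$, $\by=\by_i(s)$, and $\bv=\beta_s^{-1}\bx^*+(1-\beta_s^{-1})\bx_i^{\mathrm{ag}}(s)$. Then
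\begin{equation*}
\beta_s(\bu-\by)=\bx_i(s+1)-\bx_i(s),\qquad\beta_s(\bu-\bv)=\bx_i(s+1)-\bx^*,
\end{equation*}
and the latter vector has norm at most $2R$. Also, $\rms{\nabla f(\by)-\bq_i(s)}_*\le La+\cM$.

Let $\delta_s=E[\psi(\bx_i^{\mathrm{ag}}(s))]-\psi^*\ge0$. By convexity, $E[\psi(\bv)]-\psi^*\le(1-\beta_s^{-1})\delta_s$. Multiply \eqref{eqn:model2} by $\beta_s^2$ and take expectations:
\begin{align*}
\beta_s^2\delta_{s+1}-\beta_s(\beta_s-1)\delta_s
&\le\beta_sE\ip{\bq_i(s)}{\bx_i(s+1)-\bx^*}+\tfrac L2d_s^2+2R\beta_s(La+2\cM)\\
&\le\frac{V_s-V_{s+1}}\gamma+\frac{\beta_s^2\nu^2}{2\mu}+2R\beta_s(La+2\cM).
\end{align*}
The second line applies Lemma~\ref{lem:prox} and the bound $\beta_s\nu d_s-\mu d_s^2/2\le\beta_s^2\nu^2/(2\mu)$.

Since $\beta_1=1$ and $\beta_s(\beta_s-1)\le\beta_{s-1}^2$, the left sides sum over $s\le S$ to at least $\beta_S^2\delta_{S+1}$. Using $\beta_s\le\beta_S$, $\beta_S\ge S/2$, and \eqref{eqn:radius}, we find
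\begin{equation*}
\delta_{S+1}\le\frac{2(2L+\mu)R^2}{S^2}+\frac{S\nu^2}{2\mu}+4R(La+2\cM).
\end{equation*}
Lemma~\ref{lem:drift} gives $La\le\hat B$, and substituting $\mu$ yields \eqref{eqn:acc}. Inequality \eqref{eqn:NB2} follows term by term, because $\hat\Delta_S^2\ge4\nu^2$ and $\hat\Xi_S\ge\hat B+2\cM$.

\subsection{Remark on the Last Summand of $\Delta_S^2$}
Nothing above depends on this remark, which serves only the reading of \eqref{eqn:NB} with $4\cM$ in $\Delta_S^2$. We show that, for a suitable $\gamma\le\alpha/(2L)$, the number $N$ in \eqref{eqn:main} can be replaced by $(4\cM^2+8\nu^2+4B^2)^{1/2}$. This proves \eqref{eqn:NB} with the summand omitted altogether. For $\cM=0$ the claim follows from Theorem~\ref{thm:main}, so let $\cM>0$. Write $\alpha/\gamma=2L+\mu$ and put
\begin{equation*}
Y\triangleq\big((\nu+\cM)^2+2\cM B+B^2/4\big)^{1/2}.
\end{equation*}

Suppose $S\ge2$. The argument for \eqref{eqn:model} also shows that, for every $\bx\in X$,
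\begin{equation*}
f(\bu)+h(\bx)-\psi^*\le\ip{\bg(\by)}{\bu-\bx^*}+\tfrac L2\norm{\bu-\by}^2+\cM\norm{\bu-\by}+\cM\norm{\bx-\by}.
\end{equation*}
Using this with $\bx=\bx_i(s)$ in the derivation of \eqref{eqn:step}, and applying \eqref{eqn:drift.cost}, gives
\begin{equation*}
E[f(\bx_i(s+1))+h(\bx_i(s))]-\psi^*\le\frac{V_s-V_{s+1}}\gamma+\frac{Y^2}{2\mu}.
\end{equation*}
Sum over $s$, add $E[h(\bx_i(S+1))]-h(\bx(1))\le\cM R$, and take $\mu=Y\sqrt S/R$. We obtain \eqref{eqn:main} with $N$ replaced by $Y+\cM/\sqrt S$, whose square is at most $\frac32(Y^2+\cM^2)$.

Suppose $S=1$, so that all nodes query at $\by=\bx(1)$. By \eqref{eqn:model2}, inequality \eqref{eqn:model} remains true with last term $2\cM\norm{\bu-\bx^*}$. Average the two versions at $\bu=\bx_i(2)$. With $e=\rms{\bx_i(2)-\bx^*}$ we have $V_2/\gamma\ge\mu e^2/2$, so Lemma~\ref{lem:prox} bounds the expected gap by
\begin{equation*}
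\frac{V_1}\gamma+(\nu+\cM)d_1+\cM e-\frac\mu2(d_1^2+e^2)\le\frac{V_1}\gamma+\frac{Y^2+\cM^2}{2\mu}.
\end{equation*}
Taking $\mu=(Y^2+\cM^2)^{1/2}/R$ gives \eqref{eqn:main} with $N$ replaced by $(Y^2+\cM^2)^{1/2}$.

In both cases the claim follows from $\frac32(Y^2+\cM^2)\le4\cM^2+8\nu^2+4B^2$. This in turn follows from $2\cM\nu\le\frac14\cM^2+4\nu^2$ and $2\cM B\le\frac5{12}\cM^2+\frac{12}5B^2$.

\begin{thebibliography}{11}

\bibitem{NB} M.~Nokleby and W.~U. Bajwa, ``Stochastic optimization from distributed, streaming data in rate-limited networks,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~5, no.~1, 2019. Statements are cited from arXiv:1704.07888.

\bibitem{Lan} G.~Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol.~133, pp.~365--397, 2012.

\bibitem{Dekel} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao, ``Optimal distributed online prediction using mini-batches,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~165--202, 2012.

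\bibitem{TR} K.~I. Tsianos and M.~G. Rabbat, ``Efficient distributed online prediction and stochastic optimization with approximate distributed averaging,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, no.~4, 2016.

\bibitem{NRB} M.~Nokleby, H.~Raja, and W.~U. Bajwa, ``Scaling-up distributed processing of data streams for machine learning,'' arXiv:2005.08854, 2020.

\bibitem{DGN} O.~Devolder, F.~Glineur, and Yu.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol.~146, pp.~37--75, 2014.

\bibitem{Dev} O.~Devolder, ``Stochastic first order methods in smooth convex optimization,'' CORE Discussion Paper 2011/70, Universit\'e catholique de Louvain, 2011.

\bibitem{JXM} D.~Jakoveti\'c, J.~Xavier, and J.~M.~F. Moura, ``Fast distributed gradient methods,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~5, 2014; arXiv:1112.2972.

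\bibitem{Rog} A.~Rogozin, M.~Bochko, P.~Dvurechensky, A.~Gasnikov, and V.~Lukoshkin, ``An accelerated method for decentralized distributed stochastic optimization over time-varying graphs,'' arXiv:2103.15598, 2021.

\bibitem{KAK} N.~Kluger, A.~Attia, and T.~Koren, ``Near-optimal decentralized stochastic convex optimization over networks,'' arXiv:2606.04757, 2026.

\bibitem{CT} G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, no.~3, pp.~538--543, 1993.

\end{thebibliography}
\end{document}
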